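\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A kernel- and domain-robust preconditioner for volume-constrained nonlocal diffusion with symmetric translation-invariant kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
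We show that the inverse of a volume-constrained nonlocal diffusion operator is spectrally equivalent, with absolute constants, to a sum of diagonally weighted whole-space resolvents. Let $L\neq0$ be a symmetric L\'evy operator on $\R^d$, and let $A$ be the restriction of $L+V$ to a bounded open set, where $V\ge0$ is bounded. We give explicit weights $g_j$, built from survival probabilities, for which
\[
cA^{-1}\preceq\sum_j g_j(L+2^j)^{-1}g_j\preceq CA^{-1}.
\]
The numbers $c,C>0$ do not depend on the kernel, the horizon, the set, the potential, or the dimension. For symmetric monotone translation-invariant schemes on any subset of a uniform grid with $N$ points, this yields a deterministic FFT preconditioner with an absolute bound on the condition number. In fixed dimension it costs $O(N\log^2N)$ operations per application, after a setup of $O(N\log^5N)$. We transfer it to linear finite elements on quasi-uniform meshes, with bounds independent of the domain. The mass-lumped matrix is covered for every nonnegative even integrable kernel. The Galerkin matrix is covered under a lower bound for the symbol at the mesh scale, which we verify for several classes of kernels.
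\end{abstract}

\section{Introduction}
A nonlocal diffusion problem with a Dirichlet volume constraint describes a jump process that is stopped when it leaves a given set \cite{DGLZ,acta}. Its well-posedness needs very little: any nontrivial, nonnegative, even, integrable kernel and any bounded measurable set will do. This freedom is useful for directional media, for perforated bodies, and for the inactive sets that arise in obstacle problems. On a uniform grid, the product of the stiffness matrix with a vector is just as insensitive to the data, because it can be computed by the fast Fourier transform (FFT) on an enclosing box \cite{VS,JMLB,LMGZ}. What remains is to control the number of iterations.

The known uniform bounds restrict both the kernel and the geometry. Multigrid methods \cite{CD} and $\tau$-preconditioners \cite{ZSSZ} have been analyzed for particular Toeplitz discretizations, and for general multilevel Toeplitz matrices the usual matrix algebras do not provide spectral equivalence \cite{NSV}. Multilevel methods are available for the fractional Laplacian on Lipschitz domains \cite{BNWX,FHMP}. Classical embedding and auxiliary grid methods \cite{BW,Xu} treat local operators. Closest to this paper, Lu, Nie, Zhang and Zhang \cite{LNZZ} proved that a Poisson solver plus a multiple of the inverse lumped mass matrix is robust in the mesh size $h$ and the horizon $\delta$. Their constants depend on the Lipschitz domain and on a positive lower bound for the kernel near the origin. A different route exists for diagonally dominant matrices, where randomized solvers of nearly linear cost can be assembled from sparsification and graph Laplacian algorithms \cite{SS,ST}. These need no geometric hypothesis, but they give neither a closed formula for the inverse nor a statement about the continuous operator.

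We show that one formula works for all symmetric translation-invariant nonnegative kernels and all bounded open sets. Let $L$ be the whole-space operator and $A$ the constrained one. With $\lambda_j=2^j$, put
\begin{equation*}
B=\sum_j g_j(L+\lambda_j)^{-1}g_j,\qquad
g_j=w_j(1-w_j)\sqrt{\lambda_j^2(L+\lambda_j)^{-2}(1-w_j)},
\end{equation*}
where $w_j=\lambda_j(A+\lambda_j)^{-1}\one$ is the probability of surviving an exponential time of mean $1/\lambda_j$. The resolvents are Fourier multipliers. The domain enters only through the scalar functions $g_j$, and these can be computed with the preconditioner itself.

Our results are the following.
\begin{itemize}
\item[(i)] $B$ is spectrally equivalent to $A^{-1}$ with absolute constants, also in the presence of a bounded nonnegative potential (Theorem \ref{thm:main}). No lower bound, radial symmetry, scaling property or finite horizon is required of the kernel. We are not aware of an earlier result of this kind even for the Laplacian.
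\item[(ii)] Every symmetric monotone translation-invariant scheme on every subset of a grid with $N$ points has a deterministic FFT preconditioner with an absolute condition number bound. In fixed dimension, after a setup of $O(N\log^5N)$ operations, the system is solved to accuracy $\epsilon$ in $O(N\log^2N\log(1/\epsilon))$ operations, whatever the stencil width (Theorem \ref{thm:grid}).
\item[(iii)] For linear finite elements on quasi-uniform unstructured meshes, we obtain a preconditioner whose bounds do not depend on the domain, $h$, or $\delta$ (Theorem \ref{thm:fem}). With mass lumping, any integrable kernel is allowed. Without lumping, we need the mesh-scale condition \eqref{eq:res}. It holds for the kernels of \cite{LNZZ}, for all radial kernels when $d\ge2$, and for arbitrary kernels of horizon $\delta$ averaged over convex cells that are not thin compared with $\min\{h,\delta\}$.
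\end{itemize}

The form of $B$ is suggested by the approximate factorization of a Dirichlet heat kernel into the free heat kernel and two survival probabilities \cite{Var,BGR}. That factorization is pointwise and needs hypotheses on the process and the domain. Theorem \ref{thm:main} is a counterpart for quadratic forms that needs neither. The functions $w_j$ are shifted versions of the landscape function \cite{FM}. The proof uses Maz'ya's truncation method \cite{Maz}, the maximal correlation inequality for partial sums \cite{DKS}, a semigroup gradient estimate \cite{BGL}, and the ground state inequality \cite{Fitz}. We prove the versions that we need.

Section \ref{sec2} introduces the problem and the discretizations and states the theorems. Sections \ref{sec3} and \ref{sec4} contain the continuous and the discrete estimates. The theorems are proved in Section \ref{sec5}, and Section \ref{sec6} discusses their limits.

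\section{Nonlocal formulation and robust preconditioner}\label{sec2}
We write $S\preceq T$ if $T-S$ is positive semidefinite. The symbol $\simeq$ denotes two-sided bounds, with the dependence of the constants stated in each case. Functions on a subset are extended by zero, and functions are identified with multiplication operators.

\subsection{Nonlocal diffusion problem}
Let $X$ be $\R^d$ with Lebesgue measure or a finite abelian group with counting measure. For a finite nonnegative measure $\nu$ on $X\setminus\{0\}$ that is invariant under $z\mapsto-z$, define
\begin{equation}\label{eq:L}
Lu(x)=\int\bigl(u(x)-u(x+z)\bigr)\,\nu(dz).
\end{equation}
The total mass is denoted by $|\nu|$. The model of \cite{LNZZ} corresponds to $\nu(dz)=2\delta^{-d-2}\rho(z/\delta)\,dz$. More generally, a \emph{symmetric L\'evy operator} on $\R^d$ is a Fourier multiplier $L$ with symbol
\begin{equation}\label{eq:psi}
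\psi(\xi)=\xi^T\Sigma\xi+\int\bigl(1-\cos(\xi\cdot z)\bigr)\,\nu(dz),
\qquad \Sigma\succeq0,\quad\int\min\{1,|z|^2\}\,\nu(dz)<\infty .
\end{equation}

Let $\Omega\subset X$, and let $V\ge0$ be a bounded Borel function on $\Omega$. Set
\begin{equation*}
\cE(u)=\|L^{1/2}u\|_{L^2(X)}^2,\qquad \cA(u)=\cE(u)+\int Vu^2 .
\end{equation*}
The volume-constrained operator $A$ is the self-adjoint operator on $L^2(\Omega)$ associated with $\cA$ on the functions of finite energy that vanish almost everywhere outside $\Omega$. For \eqref{eq:L} it is simply $Au=(Lu+Vu)|_\Omega$. We consider three settings.
\begin{itemize}
\item[(S1)] $X=\R^d$, $L$ is given by \eqref{eq:L} with $\nu\ne0$, and $\Omega$ is a bounded Borel set.
\item[(S2)] $X$ is a finite abelian group, $L$ is given by \eqref{eq:L}, and $A$ is invertible.
\item[(S3)] $X=\R^d$, $L\ne0$ is a symmetric L\'evy operator, and $\Omega$ is a bounded open set.
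\end{itemize}
We shall see that $A$ is positive definite in each of them.

\subsection{Grid and finite element discretizations}\label{sec2.2}
Let $n\ge2$, $N=n^d$, and $\Lambda\subset\{1,\dots,n\}^d$. A \emph{monotone grid matrix} is a matrix on $\R^\Lambda$ of the form
\begin{equation}\label{eq:grid}
(\widehat Av)(k)=\sum_{z\in\Z^d\setminus\{0\}}\widehat\nu(z)\bigl(v(k)-v(k+z)\bigr)+V(k)v(k),\qquad k\in\Lambda,
\end{equation}
where $\widehat\nu(z)=\widehat\nu(-z)\ge0$, $0<|\widehat\nu|<\infty$, and $V\ge0$. Examples are difference and quadrature schemes with nonnegative weights and piecewise constant Galerkin methods on cubes. The data are $\Lambda$, $V$, $|\widehat\nu|$, and the values $\widehat\nu(z)$ for $|z|_\infty<n$.

For finite elements we take $V=0$, $\Sigma=0$ and $\nu\ne0$ in \eqref{eq:psi}. Let $\mathcal T_h$ be a finite conforming simplicial mesh whose elements have diameter at most $h$ and contain a ball of radius $\gamma h$. Let $\Omega$ be the interior of their union, on which we impose no further condition. Let $V_h^0$ be the space of continuous piecewise affine functions vanishing on $\partial\Omega$. In the nodal basis $\{\phi_i\}$, let $A_h$, $K_h$ and $M_h$ be the matrices of $\cE(u)$, $\|\nabla u\|_{L^2}^2$ and $\|u\|_{L^2}^2$, and let $D_h=\operatorname{diag}(\int\phi_i)$. If $\nu$ is finite, then $L=|\nu|I-\nu*$, and lumping the first term gives
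\begin{equation*}
A_h^{\rm lump}=A_h+|\nu|(D_h-M_h).
\end{equation*}

We attach a grid matrix to the mesh as follows. Fix a number
\begin{equation*}
\omega\ge\omega_h:=\int\min\{1,|z|^2/h^2\}\,\nu(dz).
\end{equation*}
After a translation, $\Omega\subset(0,nh)^d$ for some $n\ge2$. Put
\[
\Lambda=\{k\in\Z^d:hk+(-h,h)^d\subset\Omega\}.
\]
To obtain $\widehat\nu$, restrict $\nu$ to $\{|z|\ge h\}$, move the mass at $z$ to the lattice point obtained by rounding each coordinate of $z/h$ toward zero, and discard any mass at the origin. Then add the mass $\omega$ at each of the $2d$ nearest neighbors of the origin. This defines $\widehat A$ by \eqref{eq:grid} with $V=0$. For $v\in\R^\Lambda$, let $\mathcal Iv$ be its multilinear interpolant on $h\Z^d$, and let $\Pi_hv\in V_h^0$ be the nodal interpolant of $\mathcal Iv$. The matrix $\Pi_h$ has at most $2^d$ nonzero entries per row.

\subsection{Kernel- and domain-robust preconditioner}
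For $j\in\Z$, set $\lambda_j=2^j$ and $S_j=\lambda_j(L+\lambda_j)^{-1}$. The operator $S_j$ is convolution with a probability measure. With $\one$ denoting the indicator of $\Omega$, define on $X$
\begin{equation}\label{eq:weights}
w_j=\lambda_j(A+\lambda_j)^{-1}\one,\qquad q_j=1-w_j,\qquad m_j=S_j^2q_j,\qquad g_j=w_jq_j\sqrt{m_j}.
\end{equation}
These functions take values in $[0,1]$, and $w_j=g_j=0$ outside $\Omega$. For $\cJ\subset\Z$ let
\begin{equation}\label{eq:B}
B_\cJ=\sum_{j\in\cJ}g_j(L+\lambda_j)^{-1}g_j\qquad\text{on }L^2(\Omega).
\end{equation}

\begin{theorem}[spectral equivalence]\label{thm:main}
There are absolute constants $c,C,\epsilon_0>0$ with the following property. In each of the settings {\rm(S1)--(S3)}, the series \eqref{eq:B} converges strongly, and for $\cJ=\Z$
\begin{equation}\label{eq:main}
cA^{-1}\preceq B_\cJ\preceq CA^{-1}.
\end{equation}
In {\rm(S1)} and {\rm(S2)}, \eqref{eq:main} holds for every $\cJ$ that contains the finitely many $j$ with
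\begin{equation}\label{eq:range}
\epsilon_0\|A^{-1}\one\|_\infty^{-1}\le\lambda_j\le\epsilon_0^{-1}\|A\one\|_\infty .
\end{equation}
\end{theorem}

In the next two theorems we count arithmetic operations, including square roots. The constants in the operation counts may depend on $d$, and in Theorem \ref{thm:fem} also on $\gamma$.

\begin{theorem}[FFT preconditioner]\label{thm:grid}
Given a monotone grid matrix $\widehat A$, a deterministic algorithm constructs in $O(N\log^5N)$ operations a symmetric linear operator $\widehat B$ such that $\widehat B\simeq\widehat A^{-1}$ with absolute constants. One application of $\widehat B$ costs $O(N\log^2N)$ operations. Hence, for $0<\epsilon\le1/2$, the preconditioned conjugate gradient method (PCG) reduces the energy error by a factor $\epsilon$ in $O(N\log^2N\log(1/\epsilon))$ operations.
\end{theorem}

\begin{theorem}[finite elements]\label{thm:fem}
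In the finite element setting of Section \ref{sec2.2}, let $\widehat B$ be given by Theorem \ref{thm:grid} and set
\begin{equation*}
B_h=\omega^{-1}D_h^{-1}+h^{-d}\,\Pi_h\widehat B\,\Pi_h^T .
\end{equation*}
One application of $B_h$ costs $O(N\log^2N)$ operations. There are $c,C>0$, depending only on $d$ and $\gamma$, such that the following hold.
\begin{itemize}
\item[(a)] If $\nu$ is finite and $\omega=|\nu|$, then the spectrum of $B_hA_h^{\rm lump}$ lies in $[c,C]$.
\item[(b)] If $\omega=\omega_h$ and, for some $0<\alpha\le1$,
\begin{equation}\label{eq:res}
\psi(\xi)\ge\alpha\,\omega_h\min\{1,h^2|\xi|^2\}\qquad\forall\xi\in\R^d,
\end{equation}
then the spectrum of $B_hA_h$ lies in $[c\alpha,C]$.
\end{itemize}
\end{theorem}

Proposition \ref{prop:res} verifies \eqref{eq:res} for three classes of kernels.

\section{Continuous estimates}\label{sec3}
In this section we work in (S1) or (S2), and $c,C$ denote absolute positive constants. The operators $L$ and $A$ also act on bounded Borel functions, so the functions \eqref{eq:weights} are defined at every point.

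For a pair $x$, $y=x+z$, we write
\[
[u]=u(y)-u(x),\qquad u_*=\min\{|u(x)|,|u(y)|\},
\]
and we set
\begin{equation*}
\iint F=\frac12\int_X\int F(x,x+z)\,\nu(dz)\,dx,\qquad \Gamma(u)(x)=\frac12\int[u]^2\,\nu(dz).
\end{equation*}
The integral $\iint$ is invariant under exchanging $x$ and $y$. We have $\cE(u)=\iint[u]^2$ and $2uLu=L(u^2)+2\Gamma(u)$. We abbreviate
\[
\|v\|_j^2=\cE(v)+\lambda_j\|v\|_{L^2}^2,\qquad b_j=\sqrt{m_j}.
\]
The definitions give
\begin{equation}\label{eq:eqs}
Lw_j=\lambda_jq_j-Vw_j\quad\text{in }\Omega,\qquad Lm_j=\lambda_j(S_jq_j-m_j)\quad\text{in }X.
\end{equation}

Let $Y_t$ be the compound Poisson process with jump measure $\nu$, started at $x$. Its semigroup is $P_t=e^{-tL}$. For a time interval $I$ put
\begin{equation*}
Z_I=\mathbf 1_{\{Y_t\in\Omega\text{ for all }t\in I\}}\exp\Bigl(-\int_IV(Y_t)\,dt\Bigr)\in[0,1].
\end{equation*}
By the Feynman--Kac formula, $s_t:=e^{-tA}\one=\EE Z_{[0,t]}$. At each point of $\Omega$ this is a smooth nonincreasing function of $t$ with $s_0=1$.

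In (S1), $\sup s_1\le\PP(|Y_1-Y_0|\le\operatorname{diam}\Omega)<1$. Thus $s_t\to0$ uniformly and exponentially, and $A$ is positive definite by the Schur test for $e^{-A}$. In (S2), positive definiteness and the same decay follow from invertibility. If $\tau_1<\tau_2<\tau_3$ are the first arrival times of an independent Poisson process of rate $\lambda_j$, then
\begin{equation}\label{eq:prob}
w_j=\EE s_{\tau_1},\qquad m_j=1-\EE Z_{[\tau_2,\tau_3]} .
\end{equation}
In particular, $q_j$ has a positive lower bound for each $j$, and so does $m_j=S_j^2q_j$.

We begin with a Hardy inequality that holds on every set.

\begin{lemma}\label{lem:hardy}
For $i\in\{0,1,2\}$ and $\varphi\in L^2(\Omega)$,
\begin{equation*}
\sum_{j\in\Z}\lambda_j\int(S_j^iq_j)^2\varphi^2\le C\cA(\varphi).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\varphi_k=\min\{(|\varphi|-2^k)_+,2^k\}$ for $k\in\Z$. These functions sum to $|\varphi|$, and for a given pair the differences $[\varphi_k]$ have a common sign. Hence $\sum_k\cA(\varphi_k)\le\cA(\varphi)$.

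The operator $T_j=\lambda_j(A+\lambda_j)^{-1}$ preserves positivity, so $T_j\varphi_k\le2^kw_j$. On the set $E_k=\{2^{k+1}\le|\varphi|<2^{k+2}\}$ we have $\varphi_k=2^k$, and therefore
\[
\varphi_k-S_j^iT_j\varphi_k\ge2^kS_j^iq_j\ge\tfrac14|\varphi|S_j^iq_j\qquad\text{on }E_k .
\]
Since $S_j$ is an $L^2$ contraction, the $L^2$ norm of the left side is at most
\[
2\|(I-S_j)\varphi_k\|_{L^2}+\|(I-T_j)\varphi_k\|_{L^2}.
\]
For $\mu\ge0$ one has $\sum_j\lambda_j\mu^2/(\mu+\lambda_j)^2\le4\mu$. The spectral theorem for $L$ and for $A$ now gives
\[
\sum_j\lambda_j\int_{E_k}(S_j^iq_j)^2\varphi^2\le C\cA(\varphi_k).
\]
Sum over $k$.
\end{proof}

The value $w_j(x)$ can stay near $1/2$ for many consecutive $j$, as happens near a very small hole in a planar grid. The next lemma shows that the factor $\sqrt{m_j}$ compensates for this.

\begin{lemma}\label{lem:wiener}
At every point of $X$,
\begin{equation}\label{eq:wiener}
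\sum_{j\in\Z}g_j^2\le\sum_{j\in\Z}m_j\sqrt{w_j}\le C .
\end{equation}
Moreover, there are absolute constants $c_0,\epsilon_0>0$ such that $\sum_{j\in\cJ}g_j^2\ge c_0$ on $\Omega$ whenever $\cJ$ contains the range \eqref{eq:range}.
\end{lemma}
\begin{proof}
All terms vanish outside $\Omega$, so fix $x\in\Omega$. Put
\[
I_k=[2^k,2^{k+1}],\qquad Z_k=Z_{I_k},\qquad p_k=1-\EE Z_k,\qquad W_K=\sum_{k<K}p_k .
\]
The last sum is finite because $p_k\le(|\nu|+\|V\|_\infty)2^{k+1}$. Also $|W_K-W_k|\le|K-k|$.

\emph{Step 1.} Let $\zeta$ be a bounded function of $(Y_r)_{r\ge2t}$. The increments $U_1=Y_t-Y_0$ and $U_2=Y_{2t}-Y_t$ are independent and identically distributed, and $\zeta$ depends on them only through $U_1+U_2$. The variables $\EE[\zeta\mid U_i]-\EE\zeta$, $i=1,2$, therefore have the same norm. They are the projections of $\zeta-\EE\zeta$ onto two orthogonal subspaces. Bessel's inequality gives the following case of \cite{DKS}:
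\begin{equation}\label{eq:dks}
\EE\bigl(\EE[\zeta\mid Y_t]^2\bigr)\le\tfrac12\EE\zeta^2+\tfrac12(\EE\zeta)^2 .
\end{equation}

\emph{Step 2.} Fix $K$. Let $\zeta_k=Z_kZ_{k+2}Z_{k+4}\cdots$, where only indices below $K$ occur, so that $\zeta_k=1$ for $k\ge K$. Let $\eta_k=\EE[\zeta_k\mid Y_{2^{k-1}}]$. For $k<K$ the Markov property gives
\[
\eta_k=\EE[Z_k\eta_{k+2}\mid Y_{2^{k-1}}],
\]
and $Z_k\eta_{k+2}$ is a function of $(Y_r)_{r\ge2^k}$. By \eqref{eq:dks} and the Cauchy--Schwarz inequality,
\[
\EE\eta_k^2\le\tfrac12(1+\EE Z_k^2)\,\EE\eta_{k+2}^2\le(1-p_k/2)\,\EE\eta_{k+2}^2 .
\]
Since $s_{2^K}\le\EE\zeta_k=\EE\eta_k$ for every $k$, we have $s_{2^K}^4\le\EE\eta_k^2\,\EE\eta_{k+1}^2$. Iterating and letting $k\to-\infty$, we obtain the Wiener-type estimate
\begin{equation}\label{eq:decay}
s_{2^K}\le e^{-W_K/8}.
\end{equation}

\emph{Step 3.} Take $j=-K$. For $i\ge1$, the probability that $\tau_1\in I_{K-i}$ is at most $2^{-i}$. By \eqref{eq:prob}, \eqref{eq:decay} and $e^{1/8}<2$,
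\[
w_{-K}\le\sum_{i\ge0}2^{-i}s_{2^{K-i}}\le Ce^{-W_K/8}.
\]
Next, $1-Z_{[\tau_2,\tau_3]}$ is at most the sum of $1-Z_k$ over those $I_k$ that meet $[\tau_2,\tau_3]$. The probability that $I_k$ does so is at most
\[
\min\{\PP(\tau_1\le2^{k+1}),\ \PP(\tau_3\ge2^k)\}\le3\cdot2^{-|k-K|}.
\]
Thus $m_{-K}\le3\sum_k2^{-|k-K|}p_k$, and
\[
\sum_jm_j\sqrt{w_j}\le C\sum_kp_k\sum_K2^{-|k-K|}e^{-W_K/16}
\le C\sum_kp_ke^{-W_k/16}\le C\int_0^\infty e^{-r/16}\,dr .
\]
The last step uses $p_k=W_{k+1}-W_k\le1$. This proves \eqref{eq:wiener}.

\emph{Step 4.} From $1-Z_{[\tau_2,\tau_3]}\ge Z_{[0,\tau_2]}-Z_{[0,\tau_3]}$ we get
\[
m_j\ge\EE(s_{\tau_2}-s_{\tau_3})=\int_0^\infty\tfrac12(\lambda_jt)^2e^{-\lambda_jt}(-\partial_ts_t)\,dt .
\]
If $1\le\lambda_jt<2$, monotonicity of $s_t$ gives $w_j\ge(1-e^{-1})s_t$ and $q_j\ge e^{-2}(1-s_t)$. These ranges of $t$ partition $(0,\infty)$, so
\[
\sum_{j\in\Z}g_j^2\ge c\int_0^\infty s_t^2(1-s_t)^2(-\partial_ts_t)\,dt=\frac c{30}=:2c_0 .
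\]
On $\Omega$ we also have
\[
w_j\le\lambda_j\|A^{-1}\one\|_\infty,\qquad q_j=(A+\lambda_j)^{-1}A\one\le\|A\one\|_\infty/\lambda_j .
\]
As $g_j\le\min\{w_j,q_j\}$, the indices outside \eqref{eq:range} contribute at most $3\epsilon_0^2$. Choose $\epsilon_0$ with $3\epsilon_0^2=c_0$.
\end{proof}

The two resolvents in $m_j$ make $b_j$ slowly varying. The proof follows the semigroup argument for reverse logarithmic Sobolev inequalities \cite{BGL}.

\begin{lemma}\label{lem:grad}
At every point of $X$, $\int[b_j]^2\,\nu(dz)\le\lambda_j$.
\end{lemma}
\begin{proof}
The function $(a,a')\mapsto(\sqrt a-\sqrt{a'})^2$ is convex, and $P_r$ is an average of translations. Hence $\Gamma(\sqrt{P_rF})\le P_r\Gamma(\sqrt F)$ for bounded $F\ge0$. We also use
\[
a'\log(a'/a)-a'+a\ge(\sqrt{a'}-\sqrt a)^2,
\]
which follows from $\log\sqrt{a'/a}\ge1-\sqrt{a/a'}$. For $F=P_{t-r}q_j$ and $0\le r\le t$,
\begin{align*}
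\frac d{dr}P_r(F\log F)&=P_r\int\Bigl(F(y)\log\frac{F(y)}{F(x)}-F(y)+F(x)\Bigr)\nu(dz)\\
&\ge2P_r\Gamma(\sqrt F)\ge2\Gamma\bigl(\sqrt{P_tq_j}\bigr).
\end{align*}
Since $-1\le a\log a\le0$ on $[0,1]$, integration in $r$ gives $2\Gamma(\sqrt{P_tq_j})\le1/t$. Now $m_j=\int_0^\infty\lambda_j^2te^{-\lambda_jt}P_tq_j\,dt$. Using convexity once more,
\[
2\Gamma(b_j)\le\int_0^\infty\lambda_j^2e^{-\lambda_jt}\,dt=\lambda_j.\qedhere
\]
\end{proof}

The differences of $w_j$ admit no such pointwise bound, and we control them in integrated form. Define
\begin{gather*}
e_j=\bigl(\sqrt{w_j(x)}+\sqrt{w_j(y)}\bigr)[\sqrt{w_j}]^2,\qquad
r_j=(m_j)_*\bigl(\sqrt{w_j(x)}+\sqrt{w_j(y)}\bigr),\\
H_j(x)=\frac12\int e_j\,\nu(dz).
\end{gather*}
From the definitions and \eqref{eq:wiener},
\begin{equation}\label{eq:re}
r_je_j=(m_j)_*[w_j]^2,\qquad [w_j]^2\le2e_j,\qquad (m_j)_*|[w_j]|\le r_j,\qquad\sum_jr_j\le C .
\end{equation}
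For $a,a'\ge0$,
\[
a'^3-a^3-\tfrac32a(a'^2-a^2)=(a'-a)^2(a'+a/2)\ge\tfrac12(a+a')(a'-a)^2 .
\]
Taking $a=\sqrt{w_j(x)}$ and $a'=\sqrt{w_j(y)}$ and integrating against $\nu$ gives $H_j\le-L(w_j^{3/2})+\frac32\sqrt{w_j}\,Lw_j$. By \eqref{eq:eqs}, and because $w_j=0$ outside $\Omega$,
\begin{equation}\label{eq:convex}
H_j+\tfrac32Vw_j^{3/2}\le-L(w_j^{3/2})+\tfrac32\lambda_jq_j\qquad\text{in }X .
\end{equation}

The first integrated estimate concerns a single scale and arbitrary functions on $X$.

\begin{lemma}\label{lem:single}
For every $j\in\Z$ and $v\in L^2(X)$,
\[
\int\Bigl(H_j+Vw_j^{3/2}+\frac{\Gamma(b_j)}{m_j}\Bigr)v^2\le C\|v\|_j^2 .
\]
\end{lemma}
\begin{proof}
If $F$ is bounded and has a positive lower bound, then
\[
\cE(v)-\int\frac{LF}{F}v^2=\iint F(x)F(y)[v/F]^2\ge0 .
\]
For $F=2-w_j^{3/2}\in[1,2]$, inequality \eqref{eq:convex} gives
\[
\frac{LF}F\ge\frac12\bigl(H_j+Vw_j^{3/2}\bigr)-\frac32\lambda_j .
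\]
For $F=b_j$, equation \eqref{eq:eqs} gives
\[
\frac{LF}F=\frac{Lm_j+2\Gamma(b_j)}{2m_j}\ge\frac{\Gamma(b_j)}{m_j}-\frac{\lambda_j}2 .
\]
Add the two resulting inequalities.
\end{proof}

The second concerns all scales at once. It is the step that avoids a factor $|\cJ|$ in the condition number.

\begin{lemma}\label{lem:all}
For every $\varphi\in L^2(\Omega)$,
\[
\sum_{j\in\Z}\iint(m_j)_*\varphi_*^2e_j\le C\cA(\varphi).
\]
\end{lemma}
\begin{proof}
Denote the $j$th term by $Q_j$; it is finite. All sums below run over an arbitrary finite set of indices. Let $\theta_j=w_j-w_j^{3/2}$. Then $0\le\theta_j\le w_jq_j$ and $|[\theta_j]|\le|[w_j]|$. By \eqref{eq:convex} and \eqref{eq:eqs},
\[
H_j\le L\theta_j+\tfrac12\lambda_jq_j+Vw_j\qquad\text{in }\Omega .
\]
We multiply by $m_j\varphi^2$, integrate, and use $\theta_jLm_j\le\lambda_jq_jS_jq_j$ to obtain
\begin{equation}\label{eq:Q}
Q_j\le\int m_j\varphi^2H_j\le R_j+\int\bigl(\lambda_jq_jS_jq_j+\tfrac12\lambda_jq_jm_j+Vm_jw_j\bigr)\varphi^2,
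\end{equation}
where $R_j=\int\varphi^2(m_jL\theta_j-\theta_jLm_j)$. By Lemma \ref{lem:hardy} and \eqref{eq:wiener}, the last integrals in \eqref{eq:Q} sum to at most $C\cA(\varphi)$.

The expression $\theta_j(x)m_j(y)-m_j(x)\theta_j(y)$ is antisymmetric in $x,y$, so
\[
R_j=2\iint\bigl(\varphi(x)^2-\varphi(y)^2\bigr)_+\bigl(\theta_j(x)m_j(y)-m_j(x)\theta_j(y)\bigr).
\]
The second factor is at most $\theta_j(x)|[m_j]|+(m_j)_*|[w_j]|$. The first factor is at most $2|\varphi(x)|\,|[\varphi]|$, and it is also at most $[\varphi]^2+2\varphi_*|[\varphi]|$. Hence
\[
R_j\le4\iint|\varphi(x)|\,|[\varphi]|\,\theta_j(x)|[m_j]|
+2\iint(m_j)_*|[w_j]|\bigl([\varphi]^2+2\varphi_*|[\varphi]|\bigr).
\]
By \eqref{eq:re}, $(m_j)_*|[w_j]|=\sqrt{(m_j)_*e_j}\sqrt{r_j}$, and this quantity is at most $r_j$. Young's inequality therefore bounds the second term by $\frac12Q_j+10\iint r_j[\varphi]^2$. Absorbing $\frac12Q_j$ and summing, we find
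\begin{equation}\label{eq:Q2}
\sum_jQ_j\le C\cA(\varphi)+8\,\cE(\varphi)^{1/2}\Bigl(\iint\varphi(x)^2\Bigl(\sum_j\theta_j(x)|[m_j]|\Bigr)^2\Bigr)^{1/2}.
\end{equation}

Fix $x$ and use $|[m_j]|\le2b_j(x)|[b_j]|+[b_j]^2$. In the next two displays, functions without brackets are evaluated at $x$. Minkowski's inequality, Lemma \ref{lem:grad} and \eqref{eq:wiener} give
\[
\Bigl\|\sum_j\theta_jb_j|[b_j]|\Bigr\|_{L^2(\nu)}\le\sum_j(w_jb_j)\bigl(\sqrt{\lambda_j}\,q_j\bigr)\le C\Bigl(\sum_j\lambda_jq_j^2\Bigr)^{1/2}.
\]
Since $|[b_j]|\le1$, Lemma \ref{lem:grad} also gives
\[
\int[b_i]^2[b_j]^2\,d\nu\le\min\{\lambda_i,\lambda_j\}=2^{-|i-j|/2}\sqrt{\lambda_i\lambda_j},
\quad\text{whence}\quad
\Bigl\|\sum_j\theta_j[b_j]^2\Bigr\|_{L^2(\nu)}^2\le6\sum_j\lambda_jq_j^2 .
\]
The double integral in \eqref{eq:Q2} is thus at most $C\sum_j\lambda_j\int q_j^2\varphi^2$. Lemma \ref{lem:hardy} finishes the proof.
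\end{proof}

We can now decompose the constrained energy into whole-space energies.

\begin{theorem}\label{thm:split}
Let $\cJ$ be a finite set containing the range \eqref{eq:range}, and let all sums run over $\cJ$.
\begin{itemize}
\item[(a)] For all $v_j\in L^2(X)$, we have $\cA\bigl(\sum_jg_jv_j\bigr)\le C\sum_j\|v_j\|_j^2$.
\item[(b)] Every $\varphi\in L^2(\Omega)$ can be written as $\varphi=\sum_jg_jv_j$ with $\sum_j\|v_j\|_j^2\le C\cA(\varphi)$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the product rule
\[
|[uv]|\le\max\{|u(x)|,|u(y)|\}\,|[v]|+v_*|[u]|,
\]
which also holds for vector-valued $u$. Let $y_j\in\{x,y\}$ be the point at which $m_j$ is larger. Since $a\mapsto a(1-a)$ is $1$-Lipschitz on $[0,1]$,
\begin{equation}\label{eq:dg}
|[g_j]|\le\sqrt{(m_j)_*}\,|[w_j]|+(w_jq_j)(y_j)\,|[b_j]| .
\end{equation}

(a) Let $u=\sum_jg_jv_j$ and $\bar g_j=\max\{g_j(x),g_j(y)\}$. By \eqref{eq:re} and $b_j(y_j)\ge b_j(x)$, the right side of \eqref{eq:dg} is at most $\sqrt{r_je_j}+\bar g_j|[b_j]|/b_j(x)$. Therefore
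\[
|[u]|\le\sum_j\Bigl(\bar g_j|[v_j]|+\sqrt{r_j}\,\sqrt{e_j}\,|v_j(x)|+\bar g_j\frac{|[b_j]|}{b_j(x)}|v_j(x)|\Bigr).
\]
Since $\sum_j(\bar g_j^2+r_j)\le C$, the Cauchy--Schwarz inequality and integration give
\[
\cE(u)\le C\sum_j\Bigl(\cE(v_j)+\int\Bigl(H_j+\frac{\Gamma(b_j)}{m_j}\Bigr)v_j^2\Bigr).
\]
Similarly,
\[
u^2\le\Bigl(\sum_jm_j\sqrt{w_j}\Bigr)\Bigl(\sum_jw_j^{3/2}v_j^2\Bigr)\le C\sum_jw_j^{3/2}v_j^2 .
\]
Multiplying this by $V$ and applying Lemma \ref{lem:single} proves (a).

(b) Regard $g=(g_j)_{j\in\cJ}$ as a vector, so that $|g|^2\ge c_0$ on $\Omega$. Put $v=\varphi g/|g|^2$ on $\Omega$ and $v=0$ elsewhere. Then $\sum_jg_jv_j=\varphi$, and by Lemma \ref{lem:hardy}
\[
\sum_j\lambda_j\|v_j\|_{L^2}^2\le c_0^{-2}\sum_j\lambda_j\int q_j^2\varphi^2\le C\cA(\varphi).
\]
If $x,y\in\Omega$, then $|[g/|g|^2]|=|[g]|/(|g(x)|\,|g(y)|)$. The product rule yields
\[
|[v]|\le c_0^{-1/2}|[\varphi]|+c_0^{-1}\varphi_*|[g]| .
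\]
If one of the points lies outside $\Omega$, the first term alone is an upper bound. Finally, by \eqref{eq:dg} and \eqref{eq:re},
\[
\iint\varphi_*^2|[g]|^2\le4\sum_j\iint(m_j)_*\varphi_*^2e_j+4\sum_j\int q_j^2\varphi^2\,\Gamma(b_j).
\]
Lemma \ref{lem:all} bounds the first sum by $C\cA(\varphi)$, and Lemmas \ref{lem:grad} and \ref{lem:hardy} do the same for the second.
\end{proof}

\section{Discrete approximation}\label{sec4}
\subsection{Periodic embedding and inexact weights}
The first lemma places a monotone grid matrix in the setting (S2).

\begin{lemma}\label{lem:embed}
Let $\widehat A$ be a monotone grid matrix with $|\widehat\nu|=1$. Let $A$ be its principal submatrix on $\Omega=\{k\in\Lambda:V(k)\le1\}$, and let $D$ be the diagonal matrix of $V$ on $\Lambda\setminus\Omega$. Then
\[
\tfrac15\widehat A\preceq A\oplus D\preceq5\widehat A,\qquad n^{-2}I\preceq A\preceq3I,\qquad 0\le A\one\le2 .
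\]
Moreover, $A$ is an operator of type {\rm(S2)} on $X=(\Z/2n\Z)^d$.
\end{lemma}
\begin{proof}
Let $\widehat\cE(v)=\frac12\sum_z\widehat\nu(z)\|v(\cdot+z)-v\|_2^2$, so that $\widehat\cE(v)\le2\|v\|_2^2$. Split $v=v'+v''$ according to $\Omega$ and $\Lambda\setminus\Omega$. Then $\widehat\cE(v'')\le2\sum_kV(k)v''(k)^2$. Together with
\[
\widehat\cE(v)\le2\widehat\cE(v')+2\widehat\cE(v''),\qquad\widehat\cE(v')\le2\widehat\cE(v)+2\widehat\cE(v''),
\]
this gives the first pair of inequalities.

For $z\ne0$ the functions $v$ and $v(\cdot+nz)$ have disjoint supports. Hence $\sqrt2\|v\|_2\le n\|v(\cdot+z)-v\|_2$, and $A\succeq n^{-2}I$. The other bounds follow from $|\widehat\nu|=1$ and $0\le V\le1$.

Jumps with $|z|_\infty\ge n$ always leave $\{1,\dots,n\}^d$, so we may delete them and add their total mass to $V$. For the remaining jumps and $k\in\Omega$, the point $k+z$ is congruent modulo $2n$ to a point of $\Omega$ only if it belongs to $\Omega$. Periodization therefore leaves $A$ unchanged.
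\end{proof}

\begin{lemma}\label{lem:inexact}
In {\rm(S2)}, let $\cJ$ be finite. Suppose that $\widetilde w_j:X\to[0,1]$ vanishes outside $\Omega$ and that $\|\widetilde w_j-w_j\|_\infty\le\eta\le1$ for $j\in\cJ$. Let $\widetilde B_\cJ$ be formed from the $\widetilde w_j$ by \eqref{eq:weights}--\eqref{eq:B}. Then
\[
\bigl|(f,\widetilde B_\cJ f)^{1/2}-(f,B_\cJ f)^{1/2}\bigr|\le2\Bigl(\eta\sum_{j\in\cJ}\lambda_j^{-1}\Bigr)^{1/2}\|f\|_{L^2}.
\]
\end{lemma}
\begin{proof}
Since $S_j$ is a contraction in the maximum norm, $|\widetilde m_j-m_j|\le\eta$. Hence $|\widetilde g_j-g_j|\le\eta+\sqrt\eta\le2\sqrt\eta$. Apply the triangle inequality to the vectors $\bigl((L+\lambda_j)^{-1/2}g_jf\bigr)_{j\in\cJ}$.
\end{proof}

\subsection{Discrete energy estimates}
We return to the finite element setting. The following lemma is an instance of the auxiliary space method \cite{Xu}.

\begin{lemma}\label{lem:aux}
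For every $\omega\ge\omega_h$, with constants depending only on $d$ and $\gamma$,
\[
(A_h+\omega h^2K_h)^{-1}\simeq\omega^{-1}D_h^{-1}+h^{-d}\,\Pi_h\widehat A^{-1}\Pi_h^T .
\]
\end{lemma}
\begin{proof}
By scaling we take $h=1$. For $u\in H^1(\R^d)$ put $\|u\|_\omega^2=\cE(u)+\omega\|\nabla u\|_{L^2}^2$. The bound
\[
\|u(\cdot+z)-u\|_{L^2}\le\min\{2\|u\|_{L^2},|z|\,\|\nabla u\|_{L^2}\}
\]
gives
\begin{equation}\label{eq:H1}
\|u\|_\omega^2\le C\omega\|u\|_{H^1}^2 .
\end{equation}
Rounding moves each $z$ by at most $\sqrt d$, and both $\nu(\{|z|\ge1\})$ and $\int_{|z|<1}|z|^2\,d\nu$ are at most $\omega$. The same bound therefore shows that
\[
\|u\|_\omega^2\simeq\sum_z\widehat\nu(z)\|u(\cdot+z)-u\|_{L^2}^2+\omega\|\nabla u\|_{L^2}^2 .
\]
The operator $\mathcal I$ commutes with lattice translations and satisfies $\|\mathcal Iv\|_{L^2}\simeq\|v\|_2$. Also $\|\nabla\mathcal Iv\|_{L^2}$ is controlled by the nearest-neighbor differences of $v$. Consequently
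\begin{equation}\label{eq:gridnorm}
\|\mathcal Iv\|_\omega^2\simeq v^T\widehat Av\qquad\forall v\in\R^\Lambda .
\end{equation}

We next show that, for $v\in\R^\Lambda$ and $u\in V_h^0$,
\begin{equation}\label{eq:interp}
\|\Pi_hv-\mathcal Iv\|_{H^1}\le C\|\nabla\mathcal Iv\|_{L^2},\qquad
\|u-\mathcal I(u|_\Lambda)\|_{H^1}\le C\|\nabla u\|_{L^2}.
\end{equation}
Let $f$ be $\mathcal Iv$ or $u$. It is Lipschitz on $\R^d$ and vanishes outside $\Omega$. Let $\ell_k$ be its Lipschitz constant on the ball of radius $3\sqrt d$ about $k\in\Z^d$. Local inverse inequalities give $\sum_k\ell_k^2\le C\|\nabla f\|_{L^2}^2$.

On the cell $k+[0,1]^d$, the error of nodal interpolation of $f$ and the gradient of this error are bounded by $C\ell_k$, for either kind of interpolation. In the second estimate, the values at the vertices $k'\notin\Lambda$ of this cell are replaced by zero. But $u$ has a zero within distance $\sqrt d$ of such a vertex, so $|u(k')|\le\sqrt d\,\ell_k$. Squaring and summing over the cells proves \eqref{eq:interp}.

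By \eqref{eq:H1}--\eqref{eq:interp}, $\|\Pi_hv\|_\omega^2\le Cv^T\widehat Av$. By \eqref{eq:H1} and the inverse inequality, $\|u\|_\omega^2\le C\omega\|u\|_{L^2}^2$ on $V_h^0$. Conversely, for $u\in V_h^0$ and $v=u|_\Lambda$, the same three estimates give
\[
v^T\widehat Av+\omega\|u-\Pi_hv\|_{L^2}^2\le C\|u\|_\omega^2 .
\]
We have shown that
\[
\|u\|_\omega^2\simeq\min_{v\in\R^\Lambda}\bigl\{v^T\widehat Av+\omega\|u-\Pi_hv\|_{L^2}^2\bigr\}\qquad\forall u\in V_h^0 .
\]
The matrix of the form on the right is the inverse of $\omega^{-1}M_h^{-1}+\Pi_h\widehat A^{-1}\Pi_h^T$. Since $M_h\simeq D_h$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:res}
Condition \eqref{eq:res} implies $A_h\succeq c\alpha\,\omega_hh^2K_h$ with $c=c(d,\gamma)>0$. It holds in each of the following cases.
\begin{itemize}
\item[(i)] $\nu(dz)=2\delta^{-d-2}\rho(z/\delta)\,dz$, where $\rho\ge0$ is even and supported in the unit ball, $\|\rho\|_{L^1}\le M_\rho$, and $\rho\ge\rho_*>0$ on $\{|z|<r_*\}$. Here $\alpha$ depends only on $d,M_\rho,\rho_*,r_*$.
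\item[(ii)] $d\ge2$ and $\nu$ is rotation invariant. Here $\alpha$ depends only on $d$.
\item[(iii)] $\nu$ is supported in $\{|z|\le\delta\}$, and its density is a nonnegative combination of indicators of convex cells. Each cell contains a ball of radius $\beta\min\{h,\delta\}$, where $0<\beta\le1$. Here $\alpha=c(d)\beta^2$.
\end{itemize}
\end{proposition}
\begin{proof}
For $|z|\le h$ we have $|e^{i\xi\cdot z}-1|^2\le4\min\{1,h^2|\xi|^2\}$. We average over such $z$ and use \eqref{eq:res} and Plancherel's identity. For $u\in V_h^0$ this gives
\[
\cE(u)\ge c\alpha\omega_hh^{-d}\sum_{T\in\mathcal T_h}\int_T\int_T|u(x)-u(y)|^2\,dy\,dx\ge c\alpha\omega_hh^2\|\nabla u\|_{L^2}^2 .
\]

Let $\chi$ be the characteristic function of the uniform distribution on the unit ball, or on the unit sphere if $d\ge2$. Then
\begin{equation}\label{eq:char}
1-|\chi(\xi)|\ge c(d)\min\{1,|\xi|^2\}.
\end{equation}
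Indeed, $|\chi|<1$ away from the origin, $\chi$ tends to zero at infinity, and its Hessian at the origin is negative definite.

In case (i), \eqref{eq:char} gives $\psi(\xi)\ge c\min\{\delta^{-2},|\xi|^2\}$, as in \cite[Lemma 3.1]{LNZZ}. On the other hand, $\omega_h\le2M_\rho\min\{\delta^{-2},h^{-2}\}$. These two bounds imply \eqref{eq:res}.

In case (ii), \eqref{eq:char} gives $\psi(\xi)\ge c\int\min\{1,|z|^2|\xi|^2\}\,\nu(dz)$. The integrand is at least $\min\{1,|z|^2/h^2\}\min\{1,h^2|\xi|^2\}$.

In case (iii), put $r=\beta\min\{h,\delta\}$, and let a cell $Q$ contain a ball $O$ of radius $r$. By convexity, $\frac12Q+\frac12O\subset Q$. The indicator of $Q$ thus dominates the convolution of the indicator of $\frac12Q$ with the uniform distribution on $\frac12O$. By \eqref{eq:char},
\[
\int_Q\bigl(1-\cos(\xi\cdot z)\bigr)\,dz\ge c|Q|\min\{1,r^2|\xi|^2\}.
\]
Hence $\psi(\xi)\ge c|\nu|\min\{1,r^2|\xi|^2\}$. Since $\omega_h\le|\nu|\min\{1,\delta^2/h^2\}$, condition \eqref{eq:res} follows.
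\end{proof}

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:fem}}\label{sec5}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider first (S1) or (S2), and a finite set $\cJ$ containing the range \eqref{eq:range}. For $f\in L^2(\Omega)$,
\begin{align*}
(f,B_\cJ f)^{1/2}&=\sup\Bigl\{\Bigl(f,\sum_jg_jv_j\Bigr):\sum_j\|v_j\|_j^2\le1\Bigr\},\\
(f,A^{-1}f)^{1/2}&=\sup\{(f,\varphi):\cA(\varphi)\le1\}.
\end{align*}
Part (a) of Theorem \ref{thm:split} gives the upper bound in \eqref{eq:main}, and part (b) gives the lower bound. For infinite $\cJ$, the partial sums increase and are uniformly bounded. They converge strongly, and the limit satisfies \eqref{eq:main}.

Now consider (S3). For $0<\epsilon\le1$ let
\[
L^\epsilon=L(I+\epsilon L)^{-1}=\epsilon^{-1}\bigl(I-(I+\epsilon L)^{-1}\bigr).
\]
The operator $(I+\epsilon L)^{-1}$ is convolution with a symmetric probability measure that is not concentrated at the origin. Hence $L^\epsilon$ is of type (S1). We mark the associated objects with a superscript $\epsilon$.

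As $\epsilon\downarrow0$, the symbols $\psi/(1+\epsilon\psi)$ increase to $\psi$. The forms $\cA^\epsilon$ therefore increase to $\cA$, whose domain contains $C_c^\infty(\Omega)$ and is dense. In particular, $A$ and all $A^\epsilon$ have a common lower bound $\mu>0$. An increasing sequence of closed nonnegative forms with a densely defined limit converges in the strong resolvent sense \cite{Simon}. Thus $(A^\epsilon+\lambda)^{-1}\to(A+\lambda)^{-1}$ strongly for every $\lambda\ge0$.

It follows that $w_j^\epsilon\to w_j$ and $1-m_j^\epsilon=(S_j^\epsilon)^2w_j^\epsilon\to1-m_j$ in $L^2$. Hence $g_j^\epsilon f\to g_jf$ in $L^2$ for bounded $f$. For such $f$,
\[
\bigl(g_j^\epsilon f,(L^\epsilon+\lambda_j)^{-1}g_j^\epsilon f\bigr)\le\lambda_j^{-1}\|w_j^\epsilon f\|_{L^2}^2
\le\min\{\lambda_j^{-1},\lambda_j\mu^{-2}\}\,|\Omega|\,\|f\|_\infty^2 ,
\]
which is summable over $j\in\Z$. By dominated convergence, \eqref{eq:main} passes to the limit for bounded $f$. By density, the partial sums of \eqref{eq:B} are bounded by $CA^{-1}$ on all of $L^2(\Omega)$. They converge strongly, and \eqref{eq:main} holds.
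\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
We may assume that $n$ is a power of two and that $|\widehat\nu|=1$. By Lemma \ref{lem:embed} it suffices to precondition the matrix $A$ defined there, and to use $D^{-1}$ on the remaining points. Products with $A$ and with the resolvents of $L$ cost $O(N\log N)$ by the FFT.

Let $k_0$ be the integer with $2^{k_0}=n^{-2}$, and put $A_k=A+2^kI$. Each $A_k$ is of type (S2) with the same $L$. For $k_0\le k\le0$,
\[
A_k\preceq4I,\qquad\|A_k\one\|_\infty\le3,\qquad\|A_k^{-1}\one\|_\infty\le n^2\sqrt N .
\]
Hence a single set $\cJ$ of $O(\log N)$ consecutive indices contains the range \eqref{eq:range} for all these $A_k$, and $\sum_{j\in\cJ}\lambda_j^{-1}\le Cn^2\sqrt N$. Suppose that the functions $w_j$ belonging to $A_k$ are known with a maximum error of at most
\[
\eta=c_1n^{-2}N^{-1/2},
\]
where $c_1$ is a sufficiently small absolute constant. We clip them to $[0,1]$. By Theorem \ref{thm:main} and Lemma \ref{lem:inexact}, they yield an operator $B_k$ with
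\begin{equation}\label{eq:Bk}
\tfrac c4A_k^{-1}\preceq B_k\preceq4CA_k^{-1},
\end{equation}
where $c,C$ are the constants in \eqref{eq:main}. One application of $B_k$ costs $O(N\log^2N)$.

We construct $B_0,B_{-1},\dots,B_{k_0}$ in this order. A similar continuation in the shift is used for sparsification in \cite{KLMMS}. To form $B_k$ we must solve
\[
(A+(2^k+2^j)I)\,w_j=2^j\one,\qquad j\in\cJ .
\]
The matrix lies between $\frac12A_l$ and $2A_l$, where $l=\max\{j,k+1\}>k$. If $l\le0$, the operator $B_l$ is already available as a preconditioner. If $l\ge1$, then $A_l$ has condition number at most $5/2$ and no preconditioner is needed. In both cases $O(\log N)$ conjugate gradient steps give the accuracy $\eta$. The constants in \eqref{eq:Bk} are the same for every $k$, so no loss accumulates.

There are $O(\log^2N)$ such systems, and each costs $O(N\log^3N)$. Finally $A\preceq A_{k_0}\preceq2A$, so $B_{k_0}\simeq A^{-1}$. The last assertion follows from the usual convergence bound for PCG.
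\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fem}]
Lemma \ref{lem:aux} and Theorem \ref{thm:grid} give $B_h\simeq(A_h+\omega h^2K_h)^{-1}$. There are $O(N)$ mesh nodes, so the cost is that of $\widehat B$.

On an element $T$ with nodal values $U_0,\dots,U_d$, the quadratic form of $D_h-M_h$ equals
\[
\frac{|T|}{(d+1)(d+2)}\sum_{i<k}(U_i-U_k)^2\simeq h^2\|\nabla u\|_{L^2(T)}^2 .
\]
Thus $A_h^{\rm lump}\simeq A_h+|\nu|h^2K_h$. Since $|\nu|\ge\omega_h$, this proves (a). In case (b), Proposition \ref{prop:res} gives
\[
A_h\preceq A_h+\omega_hh^2K_h\preceq C\alpha^{-1}A_h ,
\]
and the claim follows.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} shows what becomes of the two-term formula of \cite{LNZZ} when the domain is not Lipschitz. Let $V=0$, and let the kernel be as in Proposition \ref{prop:res}(i). Then $\psi(\xi)\simeq\min\{|\xi|^2,\delta^{-2}\}$, so
\[
(L+\lambda)^{-1}\simeq(-\Delta+\lambda)^{-1}+(\delta^{-2}+\lambda)^{-1}I .
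\]
Since $\|A\one\|_\infty\le2M_\rho\delta^{-2}$, Lemma \ref{lem:wiener} gives $\sum_jg_j^2(\delta^{-2}+\lambda_j)^{-1}\simeq\delta^2$ on $\Omega$. Therefore
\[
A^{-1}\simeq\sum_{j\in\Z}g_j(-\Delta+\lambda_j)^{-1}g_j+\delta^2I
\]
for every bounded Borel set $\Omega$ and every $\delta>0$, with constants depending only on $d,M_\rho,\rho_*,r_*$. The mass term is unchanged. The Dirichlet Poisson solver is replaced by weighted whole-space solvers.
\end{remark}

\section{Conclusions}\label{sec6}
For symmetric L\'evy operators, the Dirichlet volume-constrained problem on any bounded open set reduces to whole-space resolvents and scalar weights, with a loss bounded by an absolute constant. On uniform grids this gives a deterministic FFT solver of nearly linear cost for all symmetric monotone translation-invariant schemes. An auxiliary grid carries the preconditioner over to linear finite elements on quasi-uniform meshes.

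The results have the following limits. The operation counts refer to the enclosing grid, which can be much larger than the number of unknowns when $\Omega$ is thin. On unstructured meshes we bound the cost of the preconditioner, but not that of assembling or applying $A_h$. For the unlumped Galerkin matrix we have not removed condition \eqref{eq:res}. Translation invariance is used in Lemmas \ref{lem:wiener} and \ref{lem:grad}, so broken bonds and Neumann conditions are not covered. Finally, the absolute constants produced by the proof are large and have not been optimized, and we report no numerical experiments.

\end{document}
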